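\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,noend,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\phan}{\textsf{PHANTOM}}
\newcommand{\sulq}{\textsf{SULQ}}
\newcommand{\modsulq}{\textsf{MOD-SULQ}}
\newcommand{\ppca}{\textsf{PPCA}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

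\title{Optimal Conversion of Noisy-Sum Algorithms\\ to Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many private algorithms, from input perturbation for principal components analysis (PCA) to noisy gradient descent, see their data only through sums with Gaussian noise. They satisfy $(\eps,\delta)$-differential privacy, but not the pure definition with $\delta=0$. We show that every such algorithm, however adaptive, becomes purely private after a change that takes effect with an arbitrarily small probability $\eta$: a few random, heavily weighted records are added to its input. If a record takes $N$ values, the privacy parameter is at most the one that the usual analysis gives for $\delta=\eta/N^2$. The conversion has no further dependence on the number of rounds or the size of the output, its leading constant is optimal, and it leaves the running time essentially unchanged. For a single Gaussian sum we show that the exact threshold for conversion is a Gaussian width. As consequences we obtain purely private algorithms that release moment tensors of any order with optimal error, answer adaptively chosen counting queries with error of order $n^{-1/2}$ in place of $n^{-1/3}$, and minimize convex losses on short records with a square-root dependence on the dimension of the model.
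\end{abstract}

\section{Introduction}

Much of data analysis consists of computing sums over individuals. Principal components are obtained from a sum of outer products, the method of moments uses sums of tensor powers, and a model is trained by evaluating a sum of gradients many times. The Sub-Linear Queries (\sulq) framework of \citet{BDMN05} turns this observation into a recipe for privacy: keep the algorithm, and add Gaussian noise to each sum that it requests. The recipe is simple and fast. Its privacy loss grows only as the square root of the number of sums.

What the recipe does not provide is differential privacy in the original, \emph{pure} sense of \citet{DMNS06}. The likelihood ratio of two shifted Gaussians is unbounded, so the guarantee carries a failure parameter $\delta>0$. Pure privacy has required its own tools. Laplace noise is easy to sample, but its privacy loss accumulates linearly. The exponential mechanism \citep{MT07} and the $K$-norm mechanism \citep{HT10} can be much more accurate, but they require samples from high-dimensional distributions tailored to the problem.

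The study of PCA by \citet{CSS13} displays this choice clearly. Their version of input perturbation, \modsulq, is easy to run, but it has $\delta>0$ and, at their noise level, needs about $d^{3/2}$ samples in dimension $d$. Their exponential mechanism, \ppca, is purely private and needs about $d$ samples, but they implement it by a Markov chain whose convergence they can check only empirically. Later work improved both sides of this comparison for PCA. The general question behind it is the subject of this paper: does pure privacy really call for different algorithms?

We show that it does not for any algorithm built from noisy sums. Our method, \phan, tosses a coin of small bias $\eta$. While the coin shows heads, it moves a large weight from one random record to another. Neither record needs to belong to the data set. It then runs the original algorithm on the reweighted input. With probability $1-\eta$ the input is untouched, so all accuracy guarantees survive. If the original algorithm has Gaussian privacy parameter $\mu$ and a record takes $N$ values, we prove that the result is $\eps$-differentially private with
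\[
\eps=\mu\sqrt{2\log(N^2/\eta)} .
\]
In other words, the factor $\log(1/\delta)$ in the familiar analysis can be exchanged for the \emph{length of one record}. The algorithm may be fully adaptive, and may also use exponential mechanisms with additive scores and a form of the sparse vector technique.

To understand whether this price is the right one, we prove a converse. A single Gaussian sum can be made purely private precisely when $\eps$ times the noise level exceeds, to leading order, the Gaussian width of the set of possible changes to the sum. This shows that the constant in the formula above cannot be improved. We also show that the conversion is impossible for nonlinear statistics.

We give three applications. Input perturbation with Gaussian noise and an occasional random spike is an optimal purely private algorithm for PCA, and for moment tensors of every order. Private multiplicative weights answers $m$ adaptive counting queries with pure privacy and error $O(\sqrt{\log N\log m/(\eps n)})$. Noisy gradient descent in dimension $D$ attains pure privacy with excess risk of order $\sqrt{D\log(nN)}/(\eps n)$, whereas $D/(\eps n)$ is optimal for unrestricted records.

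\subsection*{Related Work}

For PCA, \citet{DTTZ14} showed that much less noise than \modsulq\ uses is enough when $\delta>0$. For $\delta=0$, \citet{KT13} gave a polynomial-time algorithm based on the exponential mechanism. \citet{DN25} obtained spectral error $O(d/(\eps n))$ for the whole second moment matrix from the $K$-norm mechanism for the nuclear norm, and a subsequent preprint settles all Schatten norms \citep{Settle26}. Our rate for matrices is therefore not new, although the mechanism is. For tensors of order $r\ge3$, noise calibrated to the Euclidean norm gives error of order $d^{(r+1)/2}/(\eps n)$. The $K$-norm mechanism would involve a tensor nuclear norm, and such norms are NP-hard to compute in general \citep{FL18}.

For a fixed set of linear queries and mean squared error, \citet{NTZ13} showed that the optimal errors under pure and approximate privacy differ by polylogarithmic factors, building on \citet{HT10}. \citet{Nik23} obtained optimal purely private bounds of this kind through random projections. These methods construct new noise distributions for a known workload. They do not convert adaptive algorithms.

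For worst-case error over $m$ counting queries, the classical pure bound is $(\log N\log m/(\eps n))^{1/3}$, both offline \citep{BLR08} and interactively \citep{HR10,DR14}. \citet{NU21} asked whether the exponent $1/2$ suggested by the lower bounds can be attained. \citet{Fit26} answered this for a fixed set of queries, by replacing the likelihood of a multiplicative weights transcript with its upper envelope over all data sets. That construction is information-theoretic. It is the closest earlier result to ours, since it converts one particular adaptive algorithm at a cost of about $\sqrt{\log N}$. Our conversion applies to a whole class of algorithms, is efficient, and works interactively. Envelopes of likelihoods were used earlier in the extension theorem of \citet{BCSZ18}, and we use that idea for the first half of Theorem~\ref{thm:threshold}.

The known general conversions randomize the output \citep[see][]{LWMW25}; we compare with them in Section~\ref{sec:other}. In the local model, \citet{BNS18} convert approximate privacy to pure privacy by a different argument. In the central model no such conversion exists for arbitrary low-sensitivity queries \citep{De12}. Artificial records have long been used to protect real ones, for example as pseudo-counts \citep{MKAGV08}. There they supply the protection on a typical run, whereas ours are absent from a typical run.

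\section{Preliminaries}

A data set $\cD=(x_1,\dots,x_n)$ consists of $n$ records from a known domain $\cX$. Two data sets are \emph{neighbors} if they differ in one record. Logarithms are natural, and $C$ denotes absolute constants.

\begin{definition}
An algorithm $\cA$ is $(\eps,\delta)$-differentially private if
$\pr(\cA(\cD')\in S)\le e^{\eps}\,\pr(\cA(\cD)\in S)+\delta$
for all neighbors $\cD,\cD'$ and all measurable $S$. If $\delta=0$ it is $\eps$-differentially private. An interactive mechanism is private if, for every analyst, the transcript of the interaction is private.
\end{definition}

Our algorithms depend on the data through a vector
\[
\theta(\cD)=\sum_{i=1}^n\phi(x_i),
\]
where $\phi$ is a bounded map from $\cX$ to a finite-dimensional Euclidean space $V$. For PCA we take $\phi(x)=xx^T$. When $\cX$ is finite we may always take $V=\R^{\cX}$ and $\phi(x)=e_x$. Then $\theta$ is the histogram, and \emph{every} sum $\sum_if(x_i)$ is a linear function of $\theta$. A general element of $\R^{\cX}$ is a data set with real, possibly negative, weights.

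Replacing one record changes $\theta$ by an element of the symmetric set $K=\{\phi(x)-\phi(x'):x,x'\in\cX\}$. With $g\sim\cN(0,I)$ on $V$, we write
\begin{align}
|y|_K=\sup_{a\in K}\ip{a}{y},\qquad R=\sup_{a\in K}\norm{a},\qquad W=\E|g|_K .
\label{eq:width}
\end{align}
Thus $R$ is the Euclidean sensitivity of $\theta$ and $W$ is the Gaussian width of $K$.

\begin{definition}
A \emph{step} is a family $(p_\theta)_{\theta\in V}$ of positive probability densities with respect to a fixed measure. It has \emph{curvature at most $c$ along $a\in V$} if, for every $\theta$ and every output $y$, the function
\[
u\mapsto\log p_{\theta+ua}(y)+cu^2/2
\]
is convex on $\R$.
\end{definition}

\begin{definition}
A \emph{noisy-sum algorithm} runs $T$ steps on the same input $\theta$. Each step is chosen as a function of the outputs of the earlier steps, and the final output is a function of the transcript. The algorithm has \emph{budget $\mu^2$ along $a$} if, on every transcript, the curvatures of its steps along $a$ add up to at most $\mu^2$.
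\end{definition}

All maps are assumed jointly measurable. Internal randomness counts as a step of curvature zero. The density of the transcript $y=(y_1,\dots,y_T)$ is the product of the densities of the steps, with respect to a measure that does not depend on $\theta$. A sum of convex functions is convex, so the transcript is itself a step of curvature at most $\mu^2$ along $a$.

\section{Algorithms and results}

We first describe the steps that a noisy-sum algorithm may use, and then the conversion.

\subsection{Noisy sums}

\begin{lemma}
\label{lem:steps}
The following are steps. For an affine function $s$ on $V$, call $s(a)-s(0)$ its slope along $a$.
\begin{enumerate}
\item \emph{Gaussian sum.} For a linear map $F$, output a sample of $\cN(F\theta,\sigma^2I)$. The curvature along $a$ is at most $\norm{Fa}^2/\sigma^2$.
\item \emph{Exponential mechanism.} For affine functions $s_y$ with bounded coefficients, output $y$ with density proportional to $\exp(s_y(\theta))$ with respect to a probability measure. If the slopes along $a$ lie in an interval of length $\beta$, the curvature along $a$ is at most $\beta^2/4$.
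\item \emph{Threshold search.} For affine functions $s_1,\dots,s_\ell$, put $S_j=\sum_{i\le j}\exp(s_i(\theta))$. Draw $\xi$ with $\pr(\xi>t)=1/(1+e^t)$, and output the first $j$ with $\log S_j\ge\xi$, or $\bot$ if there is none. If the slopes along $a$ lie in $[-\beta,\beta]$, the curvature along $a$ is at most $2\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\log p_{\theta+ua}(y)$ is a quadratic in $u$ with second derivative $-\norm{Fa}^2/\sigma^2$. In the second it is an affine function minus the logarithm of the normalizing constant. The second derivative of that logarithm is the variance of the slope under the output distribution, which is at most $\beta^2/4$. In the third case, with $S_0=0$,
\begin{align}
p_\theta(j)=\frac1{1+S_{j-1}}-\frac1{1+S_j}=\frac{e^{s_j(\theta)}}{(1+S_{j-1})(1+S_j)},\qquad p_\theta(\bot)=\frac1{1+S_\ell}.
\label{eq:search}
\end{align}
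The second derivative of $\log(1+S_j)$ is the variance of a random variable with values in $[-\beta,\beta]$, so it is at most $\beta^2$.
\end{proof}

Algorithms that use only the first kind of step are those of the \sulq\ framework. They include \modsulq, the noisy power method, and noisy gradient descent. If step $t$ releases $\sum_if_t(x_i)$ with noise of variance $\sigma_t^2$, the budget along $e_x-e_{x'}$ is any bound on $\sum_t\norm{f_t(x)-f_t(x')}^2/\sigma_t^2$. This is the usual accounting: a budget of $\mu^2$ for all $x,x'$ gives $(\eps,\delta)$-differential privacy with
\begin{align}
\eps=\mu\sqrt{2\log(1/\delta)}+\mu^2/2
\label{eq:usual}
\end{align}
\citep{BS16}. The algorithm \ppca\ is a step of the second kind. The third kind is a smooth variant of the sparse vector technique \citep[see][]{DR14}. It can be run online, one $s_j$ at a time.

\subsection{Phantom records}

Algorithm~\ref{alg:phantom} is the conversion. The distribution $\nu$ does not depend on the data, and neither the coins nor the samples from $\nu$ are revealed. We call these samples \emph{phantoms}.

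\begin{algorithm}[h]
\caption{Algorithm \phan}
\label{alg:phantom}
\KwIn{data set $\cD$, noisy-sum algorithm $\cA$, distribution $\nu$ on $V$, parameter $\eta\in(0,1/2]$}
\KwOut{an output of $\cA$}
Set $\theta=\theta(\cD)$\;
\While{a fresh coin with bias $\eta$ shows heads}{
draw $\zeta\sim\nu$ and set $\theta=\theta+\zeta$\;}
Run $\cA$ on $\theta$\;
\end{algorithm}

With probability $1-\eta$ there is no phantom. So on every data set, the outputs of \phan\ and $\cA$ are within total variation distance $\eta$. The expected number of phantoms is at most $2\eta$. In our explicit constructions a phantom consists of one or two weighted records, which are included in each sum. The histogram never has to be stored.

\subsection{Other approaches}
\label{sec:other}

An $(\eps,\delta)$-differentially private algorithm with a finite set $\mathcal Y$ of outputs can be made pure by returning a uniformly random output with probability $\eta$. This requires $\delta$ to be smaller than about $\eta/|\mathcal Y|$, so that \eqref{eq:usual} becomes roughly $\mu\sqrt{\log|\mathcal Y|}$. For a $d\times d$ matrix, $\log|\mathcal Y|$ is at least of order $d^2$, and we return to the noise level and the $d^{3/2}$ samples of \modsulq. Randomizing the input replaces the length of the output with the length of a record, which in this example is of order $d$.

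For one fixed pair of neighbors, it is easy to remove $\delta$ by changing the two output distributions slightly. The difficulty is to do so for all pairs at once, since repairing one data set creates new violations at its neighbors. In \phan\ the second phantom repairs the violations created by the first, and so on.

\subsection{Main results}

Our first theorem is the conversion for finite domains. Proofs are in Sections~\ref{sec:phantom} and~\ref{sec:gauss}.

\begin{theorem}[Conversion to pure privacy]
\label{thm:main}
Let $|\cX|=N\ge2$, and let $\cA$ be a noisy-sum algorithm on histograms with budget $\mu^2>0$ along every $e_x-e_{x'}$. Put $\Lambda=\log(N^2/\eta)$ and $b=\sqrt{2\Lambda}/\mu$. Let $\nu$ be the law of $b(e_x-e_{x'})$ for independent uniform $x,x'\in\cX$. Then \phan\ is $\eps$-differentially private with
\[
\eps=\mu\sqrt{2\log(N^2/\eta)} .
\]
\end{theorem}

When the budget is controlled by a Euclidean norm on features, the cardinality of $\cX$ can be replaced with the width in \eqref{eq:width}. The domain may then be infinite.

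\begin{theorem}[Conversion at the Gaussian width]
\label{thm:width}
Let $\cA$ be a noisy-sum algorithm with budget $\mu^2\norm a^2$ along every $a\in V$. There is a distribution $\nu$ for which \phan\ is $\eps$-differentially private with $\eps\le C\mu W\sqrt{\log(1/\eta)}$.
\end{theorem}

For a single sum we can identify the exact threshold, among all algorithms. Let $\mathcal G_\sigma$ be the Gaussian mechanism, which outputs a sample of $\cN(\theta(\cD),\sigma^2I)$.

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item If $\eta\le1/2$ and $\eps\sigma\ge W+R+R\sqrt{2\log(1/\eta)}$, then some $\eps$-differentially private algorithm is within total variation distance $\eta$ of $\mathcal G_\sigma$ on every data set.
\item Let $\cX$ be finite, let $\sigma\ge W$, and let $n$ be sufficiently large in terms of $\phi$ and $\sigma$. If an $\eps$-differentially private algorithm is within total variation distance $1/2$ of $\mathcal G_\sigma$ on every data set of size $n$, then $\eps\sigma\ge W-20\,W^{1/3}R^{2/3}$.
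\end{enumerate}
\end{theorem}

For fixed $\eta$, both bounds are $(1+o(1))W$ as $R/W\to0$. For the histogram itself we have $R=\sqrt2$, $W=(2+o(1))\sqrt{2\log N}$ and $\mu=\sqrt2/\sigma$. The second part then gives $\eps\ge(2-o(1))\mu\sqrt{\log N}$. \emph{Theorem~\ref{thm:main} is therefore optimal, including its leading constant}, as $N\to\infty$.

We turn to the applications. For records in the unit ball of $\R^d$, let $M_r=\frac1n\sum_ix_i^{\otimes r}$. For a tensor $M$ of order $r$ write $\norm M_{\mathrm{op}}=\sup_{\norm v=1}|\ip{M}{v^{\otimes r}}|$. On symmetric matrices this is the spectral norm.

\begin{theorem}[Principal components and higher moments]
\label{thm:tensor}
Let $r\ge2$ and $\Lambda=d\log(24r)+\log(2/\eta)$. There is an $\eps$-differentially private algorithm, running in expected time $O(nd^r)$, whose output satisfies
\[
\norm{\hat M-M_r}_{\mathrm{op}}\le\frac{16\Lambda}{\eps n}
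\]
with probability at least $1-2\eta$. Conversely, if $d\ge50$ and $\eps\le1$, then every $\eps$-differentially private algorithm has error at least $\frac14\min\{1,\frac{d\log r}{16\eps n}\}$ with probability at least $1/2$ on some data set.
\end{theorem}

For $r=2$ the algorithm is input perturbation with noise of order $\sqrt d/(\eps n)$ per entry, together with an occasional random rank-one matrix. Symmetrize its output. By the Weyl and Davis--Kahan inequalities, for all $k$ at once, the sine of the largest angle between the estimated and true top-$k$ subspaces is at most $32\Lambda/(\eps n\Delta_k)$, where $\Delta_k$ is the $k$-th eigengap. In particular, $O(d/(\eps\Delta_1\sqrt{1-\rho}))$ samples give correlation $\rho$ with the top eigenvector with constant probability. This matches the lower bound of \citet{CSS13}.

A counting query is a function $f:\cX\to[0,1]$, and its answer is $f(\cD)=\frac1n\sum_if(x_i)$.

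\begin{theorem}[Adaptive counting queries]
\label{thm:queries}
Let $|\cX|=N\ge2$, $m\ge2$ and $\alpha\in(0,1]$. If
\[
n\ge\frac{C\sqrt{\log N\,\log(N/\eta)}\;\log(m/\eta)}{\eps\alpha^2},
\]
then an $\eps$-differentially private interactive mechanism answers $m$ adaptively chosen counting queries, all within $\alpha$, with probability at least $1-2\eta$. Its expected total running time is $O((n+N)(m+\alpha^{-2}\log N))$.
\end{theorem}

For constant $\eta$ the error is $O(\sqrt{\log N\log m/(\eps n)})$. To our knowledge, this rate was not previously attained under pure privacy by any interactive mechanism, or by any mechanism that runs in time polynomial in $n$, $N$ and $m$.

\begin{theorem}[Convex optimization]
\label{thm:convex}
Let $|\cX|=N\ge2$ and $n\ge2$. Let $\Omega\subset\R^D$ be closed and convex with diameter at most $1$, and let $L(\cdot,x)$ be convex and $1$-Lipschitz on $\Omega$ for each $x$. There is an $\eps$-differentially private algorithm, using $n^2$ projected subgradient steps, whose output $\hat w$ satisfies
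\[
\E\Big[\frac1n\sum_iL(\hat w,x_i)\Big]-\min_{w\in\Omega}\frac1n\sum_iL(w,x_i)\le\frac2n+\frac{\sqrt{8D\log(nN^2)}}{\eps n}.
\]
\end{theorem}

The lower bound of order $\min\{1,D/(\eps n)\}$ due to \citet{BST14} uses records of $D$ bits. Theorem~\ref{thm:convex} shows that such long records are necessary for it. Running times throughout count arithmetic operations, evaluations of queries, and samples from standard one-dimensional distributions.

\section{Analysis of \phan}
\label{sec:phantom}

All of the guarantees for \phan\ follow from one lemma. The loop makes the output density change slowly over one long jump of the input. The bound on curvature transfers this control to short moves.

\subsection{Privacy guarantee}

Let $p_\theta(y)$ be the density of the transcript of $\cA$, and let $Z$ be the sum of the phantoms. The transcript of \phan\ has density
\[
q_\theta(y)=\E\,p_{\theta+Z}(y).
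\]

\begin{lemma}
\label{lem:key}
Suppose that $\cA$ has budget $\mu^2$ along $a$, and that $\eta\,\nu(\{ba\})\ge e^{-\Lambda}$ for some $b>0$. Then for all $\theta$, all $y$ and all $u\ge0$,
\[
q_{\theta+ua}(y)\le\exp\Big(u\Big(\frac\Lambda b+\frac{\mu^2b}2\Big)\Big)\,q_\theta(y).
\]
In particular, if $b=\sqrt{2\Lambda}/\mu$, the factor is $\exp(u\mu\sqrt{2\Lambda})$.
\end{lemma}

\begin{proof}
Fix $y$ and omit it from the notation. If the first coin shows heads, the loop starts afresh from $\theta+\zeta$. Hence
\begin{align}
q_\theta=(1-\eta)p_\theta+\eta\,\E_{\zeta\sim\nu}\,q_{\theta+\zeta}\ \ge\ e^{-\Lambda}q_{\theta+ba}.
\label{eq:renewal}
\end{align}
Let $0<u<b$ and $s=u/b$. By the convexity in the definition of curvature, for every $\theta'\in V$,
\[
\log p_{\theta'+ua}+\frac{\mu^2u^2}2\le(1-s)\log p_{\theta'}+s\Big(\log p_{\theta'+ba}+\frac{\mu^2b^2}2\Big).
\]
Equivalently,
\begin{align}
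p_{\theta'+ua}\le e^{\mu^2u(b-u)/2}\;p_{\theta'}^{\,1-s}\;p_{\theta'+ba}^{\,s}.
\label{eq:threepoint}
\end{align}
Put $\theta'=\theta+Z$ and take expectations. H\"older's inequality and then \eqref{eq:renewal} give
\[
q_{\theta+ua}\le e^{\mu^2u(b-u)/2}\;q_\theta^{\,1-s}\;q_{\theta+ba}^{\,s}
\le\exp\Big(\frac{\mu^2u(b-u)}2+\frac{u\Lambda}b\Big)\,q_\theta .
\]
This proves the claim for $u<b$. A longer move is a succession of moves shorter than $b$, and the bounds multiply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\cD'$ is obtained from $\cD$ by replacing $x'$ with $x\ne x'$, then $\theta(\cD')=\theta(\cD)+a$ for $a=e_x-e_{x'}$. We have $\eta\,\nu(\{ba\})=\eta/N^2=e^{-\Lambda}$. Lemma~\ref{lem:key} with $u=1$ gives $q_{\theta(\cD')}(y)\le e^{\eps}q_{\theta(\cD)}(y)$ for every transcript $y$. Integrate over the transcripts whose output lies in $S$.
\end{proof}

The proof has two useful features. First, it never uses that $p_\theta$ integrates to one. So $\cA$ may also call arbitrary $\eps_t$-differentially private subroutines on the true data set. Their densities factor out of the expectation over $Z$, and they add $\sum_t\eps_t$ to the privacy parameter.

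Second, the proof does not depend on real arithmetic. Suppose that all steps are integer-valued sums with discrete Gaussian noise, and take $b=\lceil\sqrt{2\Lambda}/\mu\rceil$. The normalizing constant of a discrete Gaussian is the same at all integer centers. Hence \eqref{eq:threepoint} holds for $u=1$ and integer $\theta'$, trivially so if $b=1$. The privacy parameter is at most $\Lambda/b+\mu^2(b-1)/2\le\mu\sqrt{2\Lambda}$. With rational parameters, the noise can be sampled exactly from random bits \citep{CKS20}, and so can the phantoms.

For Theorem~\ref{thm:width} we use phantoms of many different sizes. They come from the following form of the majorizing measure theorem.

\begin{lemma}[\citealp{Tal87}]
\label{lem:talagrand}
Let $K\subset V$ be bounded with $0\in K$, and let $W=\E\sup_{a\in K}\ip ag$. There are vectors $a_1,a_2,\dots$ with $\norm{a_j}\le CW/\sqrt{\log(j+1)}$ such that $K$ lies in the closed convex hull of $\{0,a_1,a_2,\dots\}$.
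\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\Lambda_j=\log(j(j+1)/\eta)$. Let $\nu$ put mass $1/(j(j+1))$ on $b_ja_j$, where $b_j=\sqrt{2\Lambda_j}/(\mu\norm{a_j})$, or $b_j=1$ if $a_j=0$. Set
\[
\eps=\sup_j\mu\norm{a_j}\sqrt{2\Lambda_j}\le C\mu W\sqrt{\log(1/\eta)} .
\]
Lemma~\ref{lem:key} gives $q_{\theta+ua_j}\le e^{u\eps}q_\theta$ for all $\theta$, $j$ and $u\ge0$. Applying this repeatedly, we get $q_{\theta+a}\le e^\eps q_\theta$ for every finite convex combination $a$ of $0$ and the $a_j$.

The function $\log p_\theta(y)+\mu^2\norm\theta^2/2$ is finite and convex on $V$, so $p_\theta(y)$ is continuous in $\theta$. By Fatou's lemma, $q_\theta(y)$ is lower semicontinuous in $\theta$. The inequality therefore extends to the closed convex hull, which contains $K$.
\end{proof}

\subsection{Upper bounds on utility}

In each application it is enough to analyze accuracy when there is no phantom, and then add $\eta$ to the failure probability. For moments we need a net of the sphere that is easy to sample. The next lemma is proved in the Appendix.

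\begin{lemma}
\label{lem:net}
Let $r\ge2$. Let $z\in\Z^d$ have independent coordinates with $\pr(z_i=j)$ proportional to $e^{-|j|/r}$, and let $\mathbf u=z/\norm z$, with $\mathbf u=0$ if $z=0$. There is a set $\cU$ of unit vectors such that $\pr(\mathbf u=u)\ge(24r)^{-d}$ for each $u\in\cU$, and such that every tensor $M$ of order $r$ satisfies
\begin{align}
\norm M_{\mathrm{op}}\le2\max_{u\in\cU}|\ip M{u^{\otimes r}}| .
\label{eq:net}
\end{align}
In particular, $|\cU|\le(24r)^d$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tensor}]
Take $\phi(x)=x^{\otimes r}$, $\sigma=4\sqrt{2\Lambda}/\eps$ and $b=\sigma\sqrt{2\Lambda}$. Let $\cA$ output $(\theta+\sigma G)/n$, where $G$ is a tensor of independent standard Gaussians. Let $\nu$ be the law of $\pm b\,\mathbf u^{\otimes r}$ with an independent uniform sign.

For $a=\pm u^{\otimes r}$ with $u\in\cU$, the curvature along $a$ is $1/\sigma^2$ and $\eta\,\nu(\{ba\})\ge e^{-\Lambda}$. By Lemma~\ref{lem:key},
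\begin{align}
q_{\theta+ca}\le e^{c\eps/4}q_\theta\qquad\text{for all $\theta$ and all $c\ge0$.}
\label{eq:atom}
\end{align}
By \eqref{eq:net} and the separating hyperplane theorem, $x^{\otimes r}$ lies in twice the convex hull of these tensors $a$ whenever $\norm x\le1$. So each element of $K$ is a nonnegative combination of them whose coefficients add up to at most $4$. Repeated use of \eqref{eq:atom} proves $\eps$-differential privacy.

Each $\ip G{u^{\otimes r}}$ is a standard Gaussian. With probability at least $1-2|\cU|e^{-\Lambda}\ge1-\eta$, all of them have absolute value at most $\sqrt{2\Lambda}$. If moreover there is no phantom, \eqref{eq:net} bounds the error by $2\sigma\sqrt{2\Lambda}/n=16\Lambda/(\eps n)$.
\end{proof}

The next proof uses the private multiplicative weights method of \citet{HR10}, with threshold search as its only access to the data.

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
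Let $\Lambda=\log(N^2/\eta)$ and $T=\lfloor8\alpha^{-2}\log N\rfloor+1\le10\alpha^{-2}\log N$. The phantoms are drawn once, before the interaction starts. By conditioning on the analyst's coins, we may assume that the analyst is deterministic.

If $m<T$, answer each query by a Gaussian sum with $\sigma=\sqrt{2m\Lambda}/\eps$, divided by $n$. The budget is $m/\sigma^2$, so Theorem~\ref{thm:main} gives $\eps$-differential privacy. With probability at least $1-2\eta$, all errors are at most $\sigma\sqrt{2\log(2m/\eta)}/n$. This is at most $\alpha$ by the bounds on $T$ and $n$.

Now let $m\ge T$. Put $\lambda=\log((2m+1)T/\eta)\le4\log(m/\eta)$ and $\beta=4\lambda/(\alpha n)$. The mechanism keeps a distribution $\pi$ on $\cX$, initially uniform, and we write $f(\pi)$ for the mean of $f$ under $\pi$. It works in at most $T$ rounds, each of which is one threshold search. A query $f$ contributes two tests to the current search, for $h=f$ and $h=1-f$, with scores
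\[
s(\theta)=\beta\Big(\sum_x\theta_xh(x)-n\,h(\pi)-\frac{n\alpha}2\Big).
\]
If the search stops at neither test, the mechanism answers $f(\pi)$. If it stops at $h$, the mechanism replaces $\pi$ with the distribution proportional to $\pi(x)e^{\alpha h(x)}$ and begins a new round with the same query. After $T$ stops, it answers all remaining queries from $\pi$.

For privacy, fix the outcomes of the earlier rounds. The list of at most $2m$ tests that the current round would perform if it never stopped is then determined, because all of its answers come from $\pi$. So the analyst and the mechanism together form a noisy-sum algorithm. By Lemma~\ref{lem:steps} it has budget $2T\beta^2$ along every $e_x-e_{x'}$. Theorem~\ref{thm:main} gives the privacy parameter
\[
2\beta\sqrt{T\Lambda}=\frac{8\lambda\sqrt{T\Lambda}}{\alpha n}\le\frac{32\log(m/\eta)\sqrt{10\Lambda\log N}}{\alpha^2n}\le\eps .
\]

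For accuracy, suppose that there is no phantom, so that $s=\beta n(h(\cD)-h(\pi)-\alpha/2)$. By \eqref{eq:search}, a round stops at a test with $s<-\lambda$ with probability at most $2me^{-\lambda}$. It passes a test with $s>\lambda$ only if $\xi>\lambda$, which has probability at most $e^{-\lambda}$. With probability at least $1-\eta$, neither event occurs in any round. Then every passed test has $h(\cD)-h(\pi)\le3\alpha/4$, and every stop has $h(\cD)-h(\pi)\ge\alpha/4$.

The relative entropy of the empirical distribution with respect to $\pi$ starts at most $\log N$. By Hoeffding's lemma, each stop reduces it by
\[
\alpha h(\cD)-\log\E_\pi e^{\alpha h}\ge\alpha\big(h(\cD)-h(\pi)\big)-\alpha^2/8\ge\alpha^2/8 .
\]
So there are fewer than $T$ stops. Every query is therefore answered after passing both of its tests, and its error is at most $3\alpha/4$. There are at most $2(m+T)$ tests, each taking expected time $O(n+N)$.
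\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\eta=1/n$, $\Lambda=\log(nN^2)$, $\mu=\eps/\sqrt{2\Lambda}$, $T=n^2$ and $\sigma=2\sqrt T/\mu$. Fix subgradients $\nabla L(w,x)$ of norm at most $1$. Run $T$ steps of projected subgradient descent with the estimate
\[
\frac1n\Big(\sum_x\theta_x\nabla L(w_t,x)+\cN(0,\sigma^2I)\Big),
\]
and return the average iterate. Each step is a Gaussian sum with curvature at most $4/\sigma^2$. The budget is thus $\mu^2$, and Theorem~\ref{thm:main} gives $\eps$-differential privacy.

Without phantoms, the estimates are unbiased and have second moment at most $B^2=1+D\sigma^2/n^2$. The standard bound for stochastic subgradient descent with step size $1/(B\sqrt T)$ gives expected excess risk at most $B/\sqrt T\le1/n+2\sqrt D/(\mu n)$. The excess risk is never more than $1$, so the runs with phantoms add at most $1/n$.
\end{proof}

\subsection{Lower bound on utility}

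The converse in Theorem~\ref{thm:tensor} is a standard packing argument. We use the packing lemma of \citet{CSS13}: for $c\in[(2\pi d)^{-1/2},1)$ there are $\lfloor\frac18(1-c^2)^{-(d-1)/2}\rfloor$ unit vectors in $\R^d$ whose pairwise inner products have absolute value at most $c$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tensor}]
Take $c=2^{-1/r}$, so that $1-c^2\le(\log4)/r\le r^{-1/2}$. We obtain vectors $u_1,\dots,u_J$ with $J\ge r^{(d-1)/4}/16$. Since $d\ge50$, this gives $\log(J/2)>(d\log r)/8$.

Let $s=\min\{n,\lfloor d\log r/(8\eps)\rfloor\}$, and let $\cD_j$ consist of $s$ copies of $u_j$ and $n-s$ zero vectors. Evaluating at $u_j$ shows that the moment tensors of these data sets are at least $s/(2n)$ apart. So the sets of outputs with error less than $s/(4n)$ on $\cD_1,\dots,\cD_J$ are disjoint. If each had probability at least $1/2$ under its own data set, privacy would give $1\ge Je^{-\eps s}/2$, which is false. Finally, $s\ge\min\{n,d\log r/(16\eps)\}$.
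\end{proof}

\section{Analysis of the Gaussian mechanism}
\label{sec:gauss}

In this section we prove Theorem~\ref{thm:threshold}, and then show that the restriction to sums is essential. We may assume $R>0$. The function $|\cdot|_K$ is $R$-Lipschitz, so $|g|_K$ has variance at most $R^2$ and $\pr(|g|_K\le W-tR)\le e^{-t^2/2}$.

\subsection{Privacy guarantee}

We flatten the Gaussian density wherever its logarithm is too steep, and use isoperimetry to show that this adds little mass.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
Let $\tau=\sqrt{2\log(1/\eta)}\ge1$ and $B=\{y:|y|_K\le W+R+\tau R\}$. Define
\[
H(y)=\sup_{v\in B}\Big(\ip vy-\frac{\norm v^2}2\Big)=\frac{\norm y^2}2-\frac{\dist(y,B)^2}2 .
\]
The algorithm outputs $\theta(\cD)+\sigma Y$, where $Y$ has density proportional to $e^{-H}$. For $a\in K$,
\[
H(y+a/\sigma)-H(y)\le\sup_{v\in B}\ip va/\sigma\le\eps ,
\]
so the algorithm is $\eps$-differentially private.

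The density of $Y$ with respect to the standard Gaussian is $e^{\dist(y,B)^2/2}/\kappa$, where $\kappa=\E\,e^{\dist(g,B)^2/2}$. By Cantelli's inequality, $B_0=\{y:|y|_K\le W+R\}$ has Gaussian measure at least $1/2$. The set $B$ contains the $\tau$-neighborhood of $B_0$. By the Gaussian isoperimetric inequality,
\[
\pr(\dist(g,B)>t)\le\pr(\dist(g,B_0)>\tau+t)\le e^{-(\tau+t)^2/2}.
\]
Therefore
\[
\kappa-1=\int_0^\infty te^{t^2/2}\,\pr(\dist(g,B)>t)\,dt\le e^{-\tau^2/2}\int_0^\infty te^{-\tau t}\,dt\le\eta .
\]
So $Y$ is well defined, and its density is at least $1/(1+\eta)$ times the Gaussian density. The total variation distance between them is at most $\eta$.
\end{proof}

\subsection{Lower bound on the noise level}

We draw the data set from an approximately Gaussian prior. Given the output, we look in the direction $a\in K$ that the output favors most. Under the Gaussian mechanism the posterior moves in this direction by an amount governed by $W$. Under pure privacy the amount is limited by $\eps$, even though the direction depends on the output.

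\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Rescale $\phi$ so that $\sigma=1$ and hence $W\le1$. We may assume $R\le W$ and $\eps\le W$, since otherwise there is nothing to prove. By permuting its input at random, we may assume that the private algorithm depends only on the histogram. Put
\[
t=(R/W)^{1/3}\in[R,1],\qquad s=\lceil t/R\rceil\in[t/R,\,2t/R].
\]

For $z\in\Z^{\cX}$ write $\Phi z=\sum_xz_x\phi(x)$. Let $h_0$ be a histogram of size $n$ whose entries differ by at most one. Among the $z$ with $\sum_xz_x=0$ and $h_0+z\ge0$, draw $z$ with probability proportional to
\[
\omega(z)=\exp\Big(-\frac{\norm{\Phi z}^2}{2t^2}-\frac R2\norm z_1\Big).
\]
Call $z$ \emph{interior} if all entries of $h_0+z$ are at least $s$. Since $\omega$ is summable and does not depend on $n$, for large $n$ the vector $z$ is interior with probability at least $0.9$. Run an algorithm on $h_0+z$, and let $y$ be its output minus $\Phi h_0$. Let $P$ and $Q$ be the joint laws of $(z,y)$ for the Gaussian mechanism and the private algorithm. Their total variation distance is at most $1/2$.

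Choose $e(y)$ of the form $e_x-e_{x'}$ so that $a(y)=\Phi e(y)$ satisfies $\ip{a(y)}y=|y|_K$. Let $U=\ip{a(y)}{\Phi z}$. Suppose that $f(z,y)$ is a joint density with respect to the product of counting measure and a measure in $y$. Summing over $z$ first shows that, for either sign,
\[
\E_f\,\frac{f(z\pm se(y),y)}{f(z,y)}\le1 .
\]
So under $f$ the logarithm of this ratio exceeds $3$ with probability at most $e^{-3}<0.05$.

Apply this to $Q$ with the minus sign. The shift replaces $s$ records. For interior $z$, privacy and the form of $\omega$ show that the logarithm of the ratio is at least
\[
\frac{sU}{t^2}-\frac{s^2R^2}{2t^2}-sR-s\eps .
\]
Hence, outside an event of $Q$-probability $0.05$, an interior $z$ satisfies
\begin{align}
\frac U{t^2}\le\eps+\frac{sR^2}{2t^2}+R+\frac3s\le\eps+\frac{5R}t .
\label{eq:Q}
\end{align}
Next apply it to $P$ with the plus sign. For interior $z$ the logarithm of the ratio is at least
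\[
s|y|_K-\Big(1+\frac1{t^2}\Big)\Big(sU+\frac{s^2R^2}2\Big)-sR .
\]
Hence, outside an event of $P$-probability $0.05$, an interior $z$ satisfies
\begin{align}
|y|_K\le(1+t^2)\frac U{t^2}+\frac{sR^2}{t^2}+R+\frac3s\le(1+t^2)\frac U{t^2}+\frac{6R}t .
\label{eq:P}
\end{align}
Finally, under $P$ we have $y=\Phi z+g$. Shifting a symmetric convex set does not increase its Gaussian measure (Anderson's inequality), so $P(|y|_K\le W-3R)\le e^{-9/2}<0.02$.

The exceptional event for \eqref{eq:Q} has $P$-probability at most $0.55$, and $0.1+0.55+0.05+0.02<1$. So some pair $(z,y)$ satisfies \eqref{eq:Q}, \eqref{eq:P} and $|y|_K>W-3R$. For this pair,
\[
W\le3R+(1+t^2)\Big(\eps+\frac{5R}t\Big)+\frac{6R}t\le\eps+t^2W+\frac{19R}t=\eps+20\,W^{1/3}R^{2/3}. \qedhere
\]
\end{proof}

\subsection{Nonlinear statistics}

One might hope that Theorem~\ref{thm:main} holds for every mechanism satisfying \eqref{eq:usual}. It does not: for a nonlinear statistic, the cost can be $\sqrt N$ in place of $\sqrt{\log N}$. The example is in the spirit of \citet{De12}.

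\begin{proposition}
Let $N\ge24$ be even and $0<\mu\le N^{-1/2}$. For some $n$ there is a vector-valued statistic $F$ with Euclidean sensitivity at most $\mu$ and the following property. Every $\eps$-differentially private algorithm within total variation distance $1/4$ of $\cN(F(\cD),I)$ on all data sets has $\eps\ge\mu\sqrt N/1100$.
\end{proposition}

\begin{proof}
By the Gilbert--Varshamov bound there is a binary code of length $N/2$ and distance at least $N/8$ with $J\ge e^{N/16}$ words. Split $\cX$ into $N/2$ pairs. A word $c$ selects one record from each pair. Let $\cD_c$ contain $\lceil65/(\mu\sqrt N)\rceil$ copies of each selected record. Then $32\sqrt N<\mu n\le33\sqrt N$. As multisets, any two of these data sets are at least $n/4$ replacements apart.

Let $F$ have coordinates $F_c(\cD)=\frac\mu2\max\{0,\,n/8-\dist(\cD,\cD_c)\}$. At most one coordinate is nonzero, so the sensitivity is at most $\mu$. We have $F_c(\cD_c)>2\sqrt N$. All noise coordinates are at most $\sqrt N$ in absolute value with probability at least $1-2(2/e)^{N/2}\ge3/4$. So the largest coordinate of the private output on $\cD_c$ identifies $c$ with probability at least $1/2$. Privacy gives $1\ge Je^{-\eps n}/2$, and thus $\eps\ge N/(32n)\ge\mu\sqrt N/1100$.
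\end{proof}

\section{Conclusion}

We have shown that for algorithms built from noisy sums, pure differential privacy costs no more than the usual analysis charges for approximate privacy with $\delta$ inverse polynomial in the number of possible records. No new sampler is needed, only a rare perturbation of the input. For PCA this means that input perturbation can have both the privacy guarantee and the sample complexity that motivated the exponential mechanism. The same argument reaches higher moments, interactive queries and optimization.

Some questions remain open. Our budget does not include amplification by random subsampling. Gradient methods with a public schedule of batches are covered, by treating the position of a record as part of its value, but the amplified analysis of mini-batch methods is not. Also, we have no general efficient sampler for the distribution $\nu$ in Theorem~\ref{thm:width} or for the noise in Theorem~\ref{thm:threshold}. It would be useful to know for which domains the Gaussian width can be attained in polynomial time.

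\appendix

\section{A covering lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For a unit vector $x$, let $z(x)$ be obtained by rounding each coordinate of $2r\sqrt d\,x$ to a nearest integer. The rounding error has norm at most $\sqrt d/2$. So $z(x)\ne0$, and $u(x)=z(x)/\norm{z(x)}$ satisfies
\[
\norm{u(x)-x}\le2\,\Big\|\frac{z(x)}{2r\sqrt d}-x\Big\|\le\frac1{2r}.
\]
Let $\cU$ be the set of all $u(x)$. We have $\norm{z(x)}_1\le2rd+d/2\le2.25\,rd$ and $\sum_{j\in\Z}e^{-|j|/r}\le1+2r\le2.5\,r$. Therefore
\[
\pr(\mathbf u=u(x))\ge\pr(z=z(x))\ge(2.5\,r\,e^{2.25})^{-d}\ge(24r)^{-d}.
\]

Neither side of \eqref{eq:net} changes when $M$ is symmetrized, so let $M$ be symmetric. By a theorem of \citet{Ban38}, $|\ip M{v_1\otimes\dots\otimes v_r}|\le\norm M_{\mathrm{op}}\prod_i\norm{v_i}$ for all vectors $v_i$. Changing the factors of $x^{\otimes r}$ to $u(x)$ one at a time gives
\[
|\ip M{x^{\otimes r}}|\le|\ip M{u(x)^{\otimes r}}|+r\norm{u(x)-x}\,\norm M_{\mathrm{op}}\le\max_{u\in\cU}|\ip M{u^{\otimes r}}|+\tfrac12\norm M_{\mathrm{op}} .
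\]
Taking the supremum over $x$ proves \eqref{eq:net}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[{arXiv:2612.11336}(2026)]{Settle26}
Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.

\bibitem[Banach(1938)]{Ban38}
S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica}, 7, 1938.

\bibitem[Bassily et~al.(2014)]{BST14}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[Blum et~al.(2005)]{BDMN05}
A.~Blum, C.~Dwork, F.~McSherry, and K.~Nissim. Practical privacy: The SuLQ framework. In \emph{PODS}, 2005.

\bibitem[Blum et~al.(2008)]{BLR08}
A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem[Borgs et~al.(2018)]{BCSZ18}
C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always be extended. Preprint, 2018.

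\bibitem[Bun et~al.(2018)]{BNS18}
M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Canonne et~al.(2020)]{CKS20}
C.~Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.

\bibitem[Chaudhuri et~al.(2012)]{CSS13}
K.~Chaudhuri, A.~D. Sarwate, and K.~Sinha. Near-optimal algorithms for differentially-private principal components. arXiv:1207.2812, 2012.

\bibitem[De(2012)]{De12}
A.~De. Lower bounds in differential privacy. In \emph{TCC}, 2012.

\bibitem[d'Orsi and Novikov(2025)]{DN25}
T.~d'Orsi and G.~Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.

\bibitem[Dwork et~al.(2006)]{DMNS06}
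C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork and Roth(2014)]{DR14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

\bibitem[Dwork et~al.(2014)]{DTTZ14}
C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In \emph{STOC}, 2014.

\bibitem[Fitzsimons(2026)]{Fit26}
J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026.

\bibitem[Friedland and Lim(2018)]{FL18}
S.~Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. \emph{Mathematics of Computation}, 87, 2018.

\bibitem[Hardt and Rothblum(2010)]{HR10}
M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

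\bibitem[Hardt and Talwar(2010)]{HT10}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Kapralov and Talwar(2013)]{KT13}
M.~Kapralov and K.~Talwar. On differentially private low rank approximation. In \emph{SODA}, 2013.

\bibitem[Lin et~al.(2025)]{LWMW25}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

\bibitem[Machanavajjhala et~al.(2008)]{MKAGV08}
A.~Machanavajjhala, D.~Kifer, J.~Abowd, J.~Gehrke, and L.~Vilhuber. Privacy: Theory meets practice on the map. In \emph{ICDE}, 2008.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nikolov(2023)]{Nik23}
A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. In \emph{SODA}, 2023.

\bibitem[Nikolov et~al.(2013)]{NTZ13}
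A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013.

\bibitem[Nikolov and Ullman(2021)]{NU21}
A.~Nikolov and J.~Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

\bibitem[Talagrand(1987)]{Tal87}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica}, 159, 1987.

\end{thebibliography}

\end{document}
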